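# Space-Filling or Sparse? Optimal Generative Curation Lives on Faces of Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative curation, a planner samples $m$ actions from a policy, and a decision-maker picks her favorite using criteria that the planner models as a Gaussian process. Li and Zhu showed that, for two recommendations on an interval, rough kernels call for a space-filling policy. We determine how many dimensions an optimal policy can fill for general $m$ and general action sets. Consider a Matérn kernel with smoothness $\alpha<1$ and length scale $h$ on a compact convex set $\mathcal A\subset\mathbb R^d$. Every action in the support of an optimal policy lies on a face of dimension at most $5+\operatorname{diam}(\mathcal A)/h+C\alpha\log m$, where $C$ depends only on an upper bound for $\alpha$. The bound does not involve $d$, and its order is sharp. When $h$ is comparable to the diameter, optimal budget allocations therefore fund $O(\log m)$ items, and no interior action is recommended until $m$ is exponential in $d$. The proof shows that the Hessian of the Gaussian width with respect to one action is, up to a positive factor, the identity plus a matrix of logarithmic nuclear norm.

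## 1. Introduction

A planner who must propose twenty ways to divide a budget among a thousand programs has two quite different options. She can scatter her proposals through the feasible set, or she can offer proposals that each back a few programs heavily. The first option seems prudent if small changes to a budget can change how it is received.

The generative curation framework of Li and Zhu (2024) makes this choice precise. It models unrecorded preferences as a Gaussian process and rewards a sampling policy for the expected Gaussian width of its portfolio. Their Theorem 2 links the optimal policy to the smoothness of the kernel. At long length scales, smooth kernels favor endpoints, whereas rough kernels favor a density on the whole action set. The second conclusion is proved for an interval and two recommendations. Planning problems usually have many coordinates, which raises a question: *how many dimensions does an optimal policy fill when the decision-maker reviews $m$ actions?*

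With two recommendations the objective is a pairwise energy, and classical potential theory applies. With many recommendations it is an $m$-point interaction with no closed form. Moving an action away from one competitor changes how much every other competitor matters, and enough competitors can trap the action in the interior. We show that trapping an action in $k$ directions takes exponentially many competitors in $k$, however they are arranged.

The paper makes three contributions.

1. **A sparsity theorem.** For rough kernels, at length scales comparable to the action set or longer, optimal recommendations lie on faces of dimension $O(1+\alpha\log m)$. This holds for sampling policies, deterministic portfolios, and best responses.
2. **Matching lower bounds.** Euclidean balls attain this order, including its dependence on $\alpha$. They also attain the additional term $\operatorname{diam}(\mathcal A)/h$ that appears at short length scales.
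3. **A curvature inequality for Gaussian width.** The width is strictly subharmonic in each action on every affine subspace of sufficiently large logarithmic dimension. No separation between the actions is assumed.

## 2. Related work

**Curation and nonadaptive search.** The objective and its first-order condition come from Li and Zhu (2024). Al-Mharmah and Calvin (1996) found the asymptotically best sampling density for approximating the maximum of Brownian motion on an interval. Our results hold for every finite $m$ and in every dimension.

**Energy optimization.** Björck (1956) used subharmonicity to show that maximizers of $\iint|x-y|^\alpha\,d\pi\,d\pi$ live on the boundary in dimension at least two. The recent preprint *Dimensionality of equilibrium measures for Riesz energies* (arXiv:2612.49974, Theorems 3.5 and 3.6) confines optimizers of suitable pairwise energies to low-dimensional faces of a polytope. These are the closest results we know, and our passage from subharmonicity to faces follows the same idea. Bilyk et al. (2021, 2023) develop potential theory for multi-point energies, including simplex volumes. To our knowledge, subharmonicity of the $m$-point Gaussian width has not been studied.

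**Boundary seeking in Bayesian optimization.** Acquisition functions often favor the boundary of the search region (Oh et al. 2018, Bånkestad et al. 2026), and Doumont et al. (2025) prove this for linear models. We treat rough kernels, but under the prior rather than a posterior.

**Gaussian measure of polyhedra.** Nazarov (2003) bounded the Gaussian surface area of a polyhedron with $m$ facets by $O(\sqrt{\log m})$. Expanding higher derivatives over faces is a standard tool in high-dimensional central limit theory (Fang et al. 2023, Lopes and Masini 2026), and we use such an expansion. We need to bound its terms *relative* to an orthant probability that can be exponentially small in $m$. Proposition 1 supplies that bound.

## 3. Generative Curation on Multidimensional Action Sets

### 3.1. Problem setup

Let $\mathcal A\subset\mathbb R^d$ be compact and nonempty, and let $m\ge2$. Fix $\alpha_0<1$. Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha_0$.

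**Assumption 1 (Rough qualitative process).** *For some $\alpha\in(0,\alpha_0]$ and $h\in(0,\infty]$, the centered Gaussian process $Z$ on $\mathbb R^d$ satisfies $\mathbb E(Z(x)-Z(y))^2=\gamma(|x-y|^2)$, where*
$$
\gamma(t)=\int_0^\infty(1-e^{-st})\,\nu(s)\,ds,\qquad \nu(s)=\alpha s^{-1-\alpha}e^{-1/(4h^2s)}.
$$

For finite $h$, these are, up to a constant factor, the increments of the Matérn process with correlation $\kappa(|x-y|/h)$, where $\kappa(z)=2^{1-\alpha}z^\alpha K_\alpha(z)/\Gamma(\alpha)$. The case $\alpha=1/2$ is the exponential kernel. For $h=\infty$ we have $\gamma(t)=\Gamma(1-\alpha)t^\alpha$. This is the fractional Brownian limit underlying Li and Zhu's space-filling theorem.

The width of a portfolio is $w(a_{1:m})=\mathbb E\max_iZ(a_i)$. Given a quantitative score $Y$ and a weight $\sigma>0$, a policy is *optimal* if it maximizes Li and Zhu's surrogate objective
$$
L(\pi)=\mathbb E\,Y(A_1)+\sigma\,\mathbb E\,w(A_{1:m}),\qquad A_1,\dots,A_m\overset{\text{i.i.d.}}{\sim}\pi,
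$$
over probability measures on $\mathcal A$.

**Assumption 2 (Convex score).** *The function $Y:\mathbb R^d\to\mathbb R$ is convex.*

This covers linear scores and the pure qualitative regime, in which $Y$ is constant. A requirement of near-optimal quantitative performance can be included in $\mathcal A$. Optimal policies exist by weak compactness. We write
$$
\phi_m(a;\pi)=\mathbb E\,w(a,A_2,\dots,A_m),\qquad \Delta=\operatorname{diam}(\mathcal A)/h.
$$

For $a\in\mathcal A$, let $\dim(a)$ be the largest $k$ such that $\mathcal A$ contains a $k$-dimensional ball centered at $a$. If $\mathcal A$ is convex, this is the dimension of the smallest face containing $a$. Interior points have $\dim(a)=d$.

### 3.2. The Dimension of Optimal Recommendations

**Theorem 1 (Optimal recommendations lie on small faces).** *Under Assumptions 1 and 2,*
$$
\dim(a)\le 5+\Delta+C\alpha\log m \tag{1}
$$
*in each of the following cases.*

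1. **Policies.** *The action $a$ is in the support of an optimal policy.*
2. **Portfolios.** *It belongs to a portfolio maximizing $\frac1m\sum_iY(a_i)+\sigma w(a_{1:m})$ over $\mathcal A^m$.*
3. **Best responses.** *It maximizes $Y+\sigma'\phi_m(\cdot\,;\pi)$ over $\mathcal A$, for some policy $\pi$ and some $\sigma'>0$.*

Appendix D gives the proof. The theorem puts the recommendations exactly on these faces, whose dimension stays bounded as $d$ grows. It is therefore much stronger than the familiar concentration of volume near a boundary. Statement 3 covers the curation step of Li and Zhu's iterative algorithm when expectations are exact and the perturbation is removed.

**Corollary 1 (Sparse allocations).** *Suppose $\mathcal A$ is cut out of $[0,1]^d$ by $q$ linear constraints. Each action in Theorem 1 has at most $q+5+\Delta+C\alpha\log m$ fractional coordinates. On the probability simplex with $h\ge1$, it has $O(1+\alpha\log m)$ nonzero coordinates.*

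The next result shows that the order of (1) cannot be improved.

**Theorem 2 (When the interior is used).** *Let Assumption 1 hold, let $Y$ be constant, and let $\mathcal A$ be a ball of radius $R>0$ in $\mathbb R^d$. Every optimal policy gives positive probability to the interior if any of the following holds:*

1. *$d=1$;*
2. *$R\le h$ and $\alpha\log m\ge Cd$;*
3. *$R/h\ge C_\alpha(d+\log m)$, where $C_\alpha$ depends only on $\alpha$.*

For $\Delta>0$, let $k^*(m,\alpha,\Delta)$ be the largest $\dim(a)$ found in the support of an optimal policy. The maximum is over all dimensions, all convex scores, and all compact convex sets with $\operatorname{diam}(\mathcal A)/h\le\Delta$.

**Corollary 2 (Sharp order).** *For $\Delta\le1$,*
$$
c\,(1+\alpha\log m)\le k^*(m,\alpha,\Delta)\le C\,(1+\alpha\log m).
$$
*For each fixed $\alpha$, we have $k^*(m,\alpha,\Delta)\asymp\log m+\Delta$ over all $m\ge2$ and $\Delta>0$.*

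Both results are proved in Appendix E. On a ball with $R\le h$ and $d\ge8$, the first portfolio size at which the interior is used is $\exp(\Theta(d/\alpha))$. This threshold diverges as $\alpha\downarrow0$. In these dimensions, very rough preferences postpone space-filling, contrary to what the interval suggests.

## 4. Curvature of the Qualitative Width

For a nonempty finite set $S$ of competitors, the gain from adding an action $a$ is
$$
G_S(a)=w(S\cup\{a\})-w(S)=\mathbb E\Big(Z(a)-\max_{x\in S}Z(x)\Big)_+ .
$$
Let $\|B\|_1$ denote the sum of the singular values of a matrix $B$.

**Theorem 3 (Curvature of the gain).** *Under Assumption 1, let $1\le|S|\le m-1$. Then $G_S$ is smooth off $S$. At every $a\notin S$,*
$$
\nabla^2G_S(a)=\zeta\,(I_d+B),\qquad \zeta>0,\qquad \|B\|_1\le5+\max_{x\in S}\frac{|a-x|}{h}+C\alpha\log m .
$$

The proof is in Appendix C. The Laplacian of $G_S$ along a $k$-dimensional affine subspace is at least $\zeta(k-\|B\|_1)$, which leads to Theorem 1.

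For $h=\infty$ the proof replaces $5$ by $2-\alpha$, and for $m\le3$ the logarithmic term is absent. When both hold, optimal policies live on faces of dimension at most one, as Björck's argument also shows. The interval studied by Li and Zhu is itself such a face.

The main difficulty is that $\zeta$ can be tiny, so every other term must be compared with $\zeta$ itself. For a nonempty finite set $F$, define
$$
R_Fu(x)=u(x)-\sum_{f\in F}k_f(x)u(f),
$$
where the weights $k_f(x)$ sum to one and minimize the variance of $R_FZ(x)$. The same weights are used for every scalar or vector function $u$. Thus $R_Fu$ vanishes on $F$, and $R_FZ$ is independent of the increments of $Z$ within $F$. For a finite set $X\supseteq F$, put
$$
\theta(F)=\mathbb P\big(R_FZ(x)<0\text{ for all }x\in X\setminus F\big).
$$
This is the external angle at the face $F$ of the simplex in $L^2$ with vertices $Z(x)$, $x\in X$. Finally, set
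$$
\bar r=\min(r,h),\qquad \varrho(x,y)=\min(|x-y|,h).
$$
The function $\varrho$ is a metric.

**Proposition 1 (Relative angle bound).** *Under Assumption 1, let $|X|\le m$ and $1\le|F|\le3$. For every integer $\tau$,*
$$
\sum_{\substack{x\in X\setminus F\\ \tau\le\alpha\log\varrho(x,F)<\tau+1}}\theta(F\cup\{x\})\le C\sqrt{\log m}\;\theta(F).
$$

Appendix B contains the proof. The Hessian is a sum over the edges and tetrahedra that contain $a$. Two applications of Proposition 1 bound the tetrahedra by the edges, at a total cost of $\log m$.

## 5. Discussion

For rough preferences, review capacity limits how many dimensions a recommendation can use. On a budget simplex with a length scale of order one, the planner loses nothing by restricting her generator to allocations with $O(\log m)$ active programs. When $d$ exceeds the bound in (1), no policy with a density on a full-dimensional convex set is optimal. This includes uniform sampling from a convex set of near-optimal solutions.

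The results have limits. They concern the surrogate objective, and a strictly concave score can pull recommendations into the interior. The constants are not optimized and are not controlled as $\alpha\uparrow1$. Sharpness is a worst-case statement, so a particular polytope may need only smaller faces. We do not know whether a similar bound holds for smooth kernels at finite length scales, where the conditional variance estimate in Lemma 3 fails.

## References

Al-Mharmah H, Calvin JM (1996) Optimal random non-adaptive algorithm for global optimization of Brownian motion. *J. Global Optim.* 8:81–90.

Bånkestad M, Jarl S, Sjölund J (2026) Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561.

Bilyk D, Ferizović D, Glazyrin A, Matzke R, Park J, Vlasiuk O (2021) Potential theory with multivariate kernels. arXiv:2104.03410.

Bilyk D, Ferizović D, Glazyrin A, Matzke R, Park J, Vlasiuk O (2023) Optimal measures for multivariate geometric potentials. arXiv:2303.14258.

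Björck G (1956) Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.* 3:255–269.

Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22:366–389.

Chatterjee S (2005) An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

*Dimensionality of equilibrium measures for Riesz energies.* Preprint, arXiv:2612.49974.

Doumont C, Fan D, Maus N, Gardner JR, Moss H, Pleiss G (2025) We still don't understand high-dimensional Bayesian optimization. arXiv:2512.00170.

Fang X, Koike Y, Liu SH, Zhao YK (2023) High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Li ML, Zhu S (2024) Balancing optimality and diversity: Human-centered decision making through generative curation. arXiv:2409.11535.

Lopes ME, Masini R (2026) High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

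Nazarov F (2003) On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807:169–187.

Oh C, Gavves E, Welling M (2018) BOCK: Bayesian optimization with cylindrical kernels. arXiv:1806.01619.

## Appendix A. Kernel Estimates

Put $g(r)=\gamma'(r^2)>0$ and $\psi(r)=-rg'(r)/g(r)$.

**Lemma 1 (Derivatives).** *For $r>0$,*
$$
r^2g(r)\le\min\{\gamma(r^2),\,C\alpha\bar r^{2\alpha}\},\qquad \max\{2-2\alpha,\,r/h\}\le\psi(r)\le4+r/h .
$$

*Proof.* Concavity of $\gamma$ gives $r^2g(r)\le\gamma(r^2)$. Also,
$$
r^2g(r)=\int sr^2e^{-sr^2}\nu(s)\,ds\le\alpha\Gamma(1-\alpha)r^{2\alpha}.
$$
If $r\ge h$, use $sr^2e^{-sr^2}\le1/(sh^2)$ to bound the same integral by $\alpha4^{1+\alpha}\Gamma(1+\alpha)h^{2\alpha}$.

Let $z=r/h$. Then $\psi(r)=2\mathbb EU$, where $U$ has density proportional to $u^{-\alpha}e^{-u-z^2/(4u)}$ on $(0,\infty)$. Integration by parts gives
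$$
\mathbb EU=1-\alpha+\tfrac{z^2}{4}\,\mathbb E[U^{-1}],\qquad \mathbb E[U^2]=(2-\alpha)\mathbb EU+\tfrac{z^2}4 .
$$
With Jensen's inequality, the first identity yields $\mathbb EU\ge\max(1-\alpha,z/2)$, and the second yields $\mathbb EU\le2+z/2$. ∎

A *contrast* is a functional $J(u)=\sum_ij_iu(y_i)$ with finitely many terms and $\sum_ij_i=0$. Let $\langle J,J'\rangle_s=\sum_{i,l}j_ij'_l\,e^{-s|y_i-y'_l|^2}$. By Assumption 1,
$$
\operatorname{Cov}(J(Z),J'(Z))=\tfrac12\int\langle J,J'\rangle_s\,\nu(s)\,ds. \tag{2}
$$
Gaussian kernels are strictly positive definite, so nonzero contrasts have positive variance. In particular, the weights defining $R_F$ are unique.

**Lemma 2 (Barrier).** *Let $1\le|F|\le3$ and let $r\le h$ be positive and finite. There is a function $b\ge0$ that vanishes on $F$, satisfies $b(x)\ge(1-e^{-1})^{|F|}$ whenever $\varrho(x,F)\ge r$, and obeys*
$$
J(b)^2\le Cr^{-2\alpha}\operatorname{Var}J(Z)\qquad\text{for every contrast }J.
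$$

*Proof.* Let $T_f$, $f\in F$, be independent with density $q(s)=\alpha r^{-2\alpha}s^{-1-\alpha}\mathbf 1\{s\ge r^{-2}\}$. Define
$$
b(x)=\mathbb E\prod_{f\in F}\big(1-e^{-T_f|x-f|^2}\big).
$$
The pointwise claims are immediate.

Expand the product. The contrast $J$ annihilates the constant term. The term indexed by a nonempty $F'\subseteq F$ has the form $Me^{-T|x-y|^2}$, where $T=\sum_{f\in F'}T_f$, $|M|\le1$, and neither $M$ nor $y$ depends on $x$. By Cauchy–Schwarz for the Gaussian kernel, $J$ applied to this term has absolute value at most $\|J\|_T$.

Some summand of $T$ is at least $T/3$. The density of $T$ at $s\ge r^{-2}$ is therefore at most $3\sup_{u\ge s/3}q(u)\le27q(s)$, and it vanishes for smaller $s$. There are at most seven terms, so $J(b)^2\le C\int\|J\|_s^2\,q(s)\,ds$. Since $r\le h$, we have $q\le e^{1/4}r^{-2\alpha}\nu$. Now apply (2). ∎

Set $\beta=(1-\alpha_0)/2$ and
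$$
\chi(\delta,r)=\exp\big(-\alpha\beta\,|\log(\delta/r)|\big).
$$
Note that $2\alpha\beta\le\min(\alpha,1-\alpha)$ and $\chi(\delta,\delta')\chi(\delta',r)\le\chi(\delta,r)$. Call a scalar or vector function $u$ *$(N,r)$-localized* on a set if
$$
|u(x)-u(y)|\le N\,\varrho(x,y)^\alpha\,\chi(\varrho(x,y),r)
$$
for all distinct $x,y$ in that set. Let $\sigma_F(x)$ be the standard deviation of $R_FZ(x)$.

**Lemma 3 (Residuals).** *Let $1\le|F|\le3$ and $x,y\notin F$.*

1. $c\,\varrho(x,F)^\alpha\le\sigma_F(x)\le C\varrho(x,F)^\alpha$.
2. *If $u$ is $(N,r)$-localized on a set containing $F$, then $R_Fu$ is $(CN,r)$-localized there. For $x$ in that set,*
$$
|R_Fu(x)|/\sigma_F(x)\le CN\chi(\varrho(x,F),r).
$$
3. $|\operatorname{Corr}(R_FZ(x),R_FZ(y))|\le C\chi(\varrho(x,F),\varrho(y,F))$.

*Proof.* We first bound the covariance of two increments. If $J(u)=u(z)-u(z')$ and $\delta=\varrho(z,z')$, then
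$$
\|J\|_s^2\le2\min(1,s\delta^2)\max(1,1/(sh^2)).
$$
Also $\max(1,1/(sh^2))\,e^{-1/(4h^2s)}\le2$. By (2), increments of $Z$ with $\varrho$-lengths $\delta$ and $\delta'$ have covariance bounded in absolute value by
$$
2\int\min(1,\sqrt s\,\delta)\min(1,\sqrt s\,\delta')\,\alpha s^{-1-\alpha}\,ds .
$$
Using $\min(1,t)\le t^\alpha e^{-2\alpha\beta|\log t|}$, this is at most
$$
2(\delta\delta')^\alpha\chi(\delta,\delta')\int e^{-\alpha\beta|\log(\sqrt s\,\delta)|}\,\frac{\alpha\,ds}s=\frac8\beta(\delta\delta')^\alpha\chi(\delta,\delta'). \tag{3}
$$

*Statement 1.* The upper bound follows from (3) by predicting $Z(x)$ with its value at the nearest point of $F$. For the lower bound, apply Lemma 2 with $r=\varrho(x,F)$ and $J(u)=R_Fu(x)$, so that $J(b)=b(x)$.

*Statement 2.* For $z\notin F$, let $z'$ be a nearest point of $F$, let $\delta=\varrho(z,F)$, and put $u_z(x)=\operatorname{Cov}(Z(x),Z(z)-Z(z'))$. By (3), $u_z$ is $(C\delta^\alpha,\delta)$-localized on $\mathbb R^d$. Orthogonality gives
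$$
R_Fu_z(x)=\operatorname{Cov}(R_FZ(x),R_FZ(z)). \tag{4}
$$

We induct on $|F|$. If $|F|=1$, then $R_Fu$ and $u$ differ by a constant. For the inductive step, Gram–Schmidt gives
$$
R_{F\cup\{z\}}u=R_Fu-\frac{R_Fu(z)}{\sigma_F(z)^2}\,R_Fu_z .
$$
Since $R_Fu(z')=0$, the inductive hypothesis and Statement 1 bound the norm of the fraction by $CN\delta^{-\alpha}\chi(\delta,r)$. The hypothesis also applies to $u_z$. Hence, across a pair at distance $\delta'$, the subtracted term changes by at most
$$
CN\delta'^{\,\alpha}\chi(\delta',\delta)\chi(\delta,r)\le CN\delta'^{\,\alpha}\chi(\delta',r).
$$
This completes the induction. The pointwise bound follows by comparing $x$ with its nearest point in $F$.

*Statement 3.* Apply Statement 2 to $u_y$, and use (4) and Statement 1. ∎

## Appendix B. Proof of Proposition 1

We may assume $X\ne F$. For $x\in X\setminus F$, let $\eta_x=-R_FZ(x)/\sigma_F(x)$, and write $\rho_{xy}=\operatorname{Corr}(\eta_x,\eta_y)$. Let $\mathbb P^*$ be the law conditioned on all the $\eta_x$ being positive, an event of probability $\theta(F)>0$.

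Conditioning on $\eta_x=0$ replaces $R_FZ$ by $R_{F\cup\{x\}}Z$. The density of $\eta_x$ at $0^+$ under $\mathbb P^*$ is therefore
$$
\lambda_x=\frac{\theta(F\cup\{x\})}{\sqrt{2\pi}\,\theta(F)} .
$$
Gaussian integration by parts gives
$$
\mu_x:=\mathbb E^*\eta_x=\sum_y\rho_{xy}\lambda_y. \tag{5}
$$

*Step 1: a large mean forces a small boundary density.* In whitened coordinates, $\mathbb P^*$ is a standard Gaussian restricted to a convex set, and $\eta_x$ is a linear functional of norm one. By Brascamp and Lieb (1976), $\eta_x$ has a log-concave density, and its variance is at most one under $\mathbb P^*$ and under every exponential tilt of $\mathbb P^*$. Hence $\mathbb P^*(\eta_x\le\mu_x-t)\le e^{-t^2/2}$ for $t\ge0$.

Suppose $\mu_x\ge4$. By Chebyshev's inequality, the density is at least $3/16$ somewhere in $[\mu_x-2,\mu_x+2]$. By log-concavity, it is at least $\min(\lambda_x,3/16)$ on $[0,1]$. Since
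$$
\mathbb P^*(\eta_x\le1)\le e^{-(\mu_x-1)^2/2}<3/16,
$$
we obtain $\lambda_x\le e^{-(\mu_x-1)^2/2}$.

Put $\ell=4+2\sqrt{\log m}$. If $\mu_x>\ell$, then $\lambda_x\mu_x\le\mu_xe^{-(\mu_x-1)^2/4}/m\le1/m$. Thus, for every $x$,
$$
\lambda_x\mu_x\le\ell\lambda_x+1/m. \tag{6}
$$

*Step 2: localize at the heaviest layer.* Put $t_x=\alpha\log\varrho(x,F)$. Let $\Lambda$ be the maximum over integers $\tau$ of $\sum_{\tau\le t_x<\tau+1}\lambda_x$, and fix a maximizing $\tau$. It suffices to prove $\Lambda\le C\ell$.

For $\varepsilon\in(0,1]$, define
$$
\omega_x=e^{-\varepsilon|t_x-\tau|},\qquad Q=\operatorname{Var}\Big(\sum_x\omega_x\lambda_x\eta_x\Big),
$$
where the variance is unconditional. Summing over layers gives $\sum_x\omega_x^2\lambda_x\le C\Lambda/\varepsilon$.

To bound $Q$ from below, take the barrier $b$ of Lemma 2 with $r=e^{\tau/\alpha}$. The chosen layer is nonempty, so $r\le h$. Use the contrast
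$$
J(u)=\sum_x\omega_x\lambda_x\,R_Fu(x)/\sigma_F(x).
$$
Every term of $J(b)$ is nonnegative because $R_Fb=b$. On the chosen layer, $\omega_x\ge e^{-1}$, $b(x)\ge c$, and $\sigma_F(x)\le Cr^\alpha$. Hence $J(b)\ge c\Lambda r^{-\alpha}$, and Lemma 2 gives $Q\ge c\Lambda^2$.

To bound $Q$ from above, we use a discrete form of the localization identity familiar from Schrödinger operators. By (5),
$$
Q=\sum_x\omega_x^2\lambda_x\mu_x-\frac12\sum_{x,y}\lambda_x\lambda_y\rho_{xy}(\omega_x-\omega_y)^2 .
$$
By (6), the first sum is at most $C\ell\Lambda/\varepsilon+1$. For the second, Lemma 3 gives $|\rho_{xy}|\le Ce^{-\beta|t_x-t_y|}$, and
$$
(\omega_x-\omega_y)^2\le\varepsilon^2(t_x-t_y)^2(\omega_x^2+\omega_y^2).
$$
Its absolute value is therefore at most
$$
C\varepsilon^2\sum_x\omega_x^2\lambda_x\sum_y\lambda_y(t_x-t_y)^2e^{-\beta|t_x-t_y|}\le C\varepsilon\Lambda^2 .
$$
Altogether,
$$
c\Lambda^2\le C\ell\Lambda/\varepsilon+1+C\varepsilon\Lambda^2,
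$$
with constants independent of $\varepsilon$. Choosing $\varepsilon$ small in terms of $\alpha_0$ gives $\Lambda\le C\ell$. ∎

Summing the proposition over layers gives the form used below. For every $r>0$,
$$
\sum_{x\in X\setminus F}\chi(\varrho(x,F),r)^{1/2}\,\theta(F\cup\{x\})\le C\sqrt{\log m}\;\theta(F). \tag{7}
$$

## Appendix C. Proof of Theorem 3

*Step 1: differentiate in the action.* Let $X=S\cup\{a\}$. For $x\in S$, put
$$
\xi_x=Z(a)-Z(x),\qquad D_x=\gamma(|a-x|^2),\qquad v(x)=\nabla_aD_x=2g(|a-x|)(a-x).
$$
The covariance $\operatorname{Cov}(\xi_x,\xi_y)=\frac12\big(D_x+D_y-\gamma(|x-y|^2)\big)$ is positive definite and smooth in $a\notin S$. For $q\in\mathbb R^S$, define
$$
\Phi(q)=\mathbb E\big(\min_x(\xi_x+q_x)\big)_+,\qquad p(q)=\mathbb P(\xi+q>0).
$$
Both functions are smooth in $(a,q)$. Writing $\partial_x=\partial/\partial q_x$, we have $G_S(a)=\Phi(0)$ and $\sum_x\partial_x\Phi=p$.

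By the heat equation for Gaussian densities, $\nabla_a$ acts on both functions as $\frac12\sum_{x,y}v(x)\partial_x\partial_y$. Applying this twice gives
$$
\nabla^2G_S(a)=\frac12\sum_x\nabla_a^2D_x\;\partial_xp(0)+\frac14\sum_{x,y,z}v(y)v(z)^\top\,\partial_x\partial_y\partial_zp(0). \tag{8}
$$

*Step 2: expand over faces.* Extend $q$ and $v$ by zero at $a$. For $a\in F\subseteq X$, let $p_F$ be the derivative of $p$ taken once in each coordinate of $F\setminus\{a\}$. Let $f_F$ be the density of those coordinates of $\xi$, viewed as a function of $q$. Conditioning on $\xi+q=0$ in those coordinates gives
$$
p_F(q)=f_F(q)\;\mathbb P\big(R_FZ(y)<R_Fq(y)\text{ for all }y\in X\setminus F\big).
$$
For $y\notin F$, the coordinate $q_y$ enters only the threshold $R_Fq(y)$, with coefficient one. So for any direction $u$ with $u(a)=0$,
$$
\partial_up_F=(\partial_u\log f_F)\,p_F+\sum_{y\notin F}R_Fu(y)\,p_{F\cup\{y\}}.
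$$
The factor $\partial_u\log f_F$ vanishes at $q=0$. For $F=\{a,x\}$ it equals $-u(x)q_x/D_x$.

Apply this rule twice to $\sum_xp_{\{a,x\}}$, with the components of $v$ as directions. Then (8) becomes
$$
\nabla^2G_S(a)=\sum_xp_{\{a,x\}}(0)\Big[\frac{\nabla_a^2D_x}2-\frac{v(x)v(x)^\top}{4D_x}\Big]+\frac14H, \tag{9}
$$
where
$$
H=\sum_{x,y,z\in S\text{ distinct}}\frac{\theta(\{a,x,y,z\})}{(2\pi)^{3/2}\,\sigma_{\{a\}}(x)}\cdot\frac{R_{\{a,x\}}v(y)}{\sigma_{\{a,x\}}(y)}\cdot\frac{R_{\{a,x,y\}}v(z)^\top}{\sigma_{\{a,x,y\}}(z)} .
$$

Translate so that $a=0$. With $r=|x|$, the bracket in (9) equals
$$
g(r)\Big[I_d-\Big(\psi(r)+\frac{r^2g(r)}{\gamma(r^2)}\Big)\frac{xx^\top}{r^2}\Big].
$$
By Lemma 1, the coefficient in parentheses lies in $[0,5+r/h]$. It equals $2-\alpha$ when $h=\infty$. Define
$$
\zeta=\sum_xg(|x|)\,p_{\{0,x\}}(0)\ \ge\ c\sum_xg(|x|)\,\varrho(0,x)^{-\alpha}\,\theta(\{0,x\})>0. \tag{10}
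$$
It remains to show that $\|H\|_1\le C\alpha\zeta\log m$.

*Step 3: localize $v$.* Fix $r>0$ and let $V=rg(r)$. We claim that $v$ is $(CV\bar r^{-\alpha},\bar r)$-localized on $\{0\}\cup\{x:|x|\ge r\}$.

Lemma 1 gives $\psi\ge2-2\alpha$ everywhere and $\psi\ge1$ beyond $h$. Together with its upper bound on $\psi$, this shows that for $R\ge r$,
$$
Rg(R)\le V(\bar R/\bar r)^{2\alpha-1},\qquad g(R)+R|g'(R)|\le\frac{6V}{\bar r}(\bar R/\bar r)^{2\alpha-2}. \tag{11}
$$
Take distinct points of the set with $|y|\le|x|$, and put $t=\varrho(x,y)/\bar r$.

Suppose first that $\varrho(x,y)\le\varrho(0,x)/2$. Then $y\ne0$, $\varrho(x,y)=|x-y|$, and $\varrho(0,y)\ge\bar r\max(1,t)$. By (11),
$$
|v(x)-v(y)|\le2g(|x|)\,|x-y|+2|y|\big(g(|y|)-g(|x|)\big)\le CVt\max(1,t)^{2\alpha-2}.
$$
Otherwise $\bar r\le\varrho(0,x)<2t\bar r$. Then $t>1/2$, and (11) gives
$$
|v(x)|+|v(y)|\le CV(1+t^{2\alpha-1}).
$$
In both cases the bound is at most $CVt^\alpha\chi(t,1)$, which proves the claim.

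*Step 4: bound one term of $H$.* Fix $T=\{0,x,y,z\}$, and let $r=\min(|x|,|y|,|z|)$. Put
$$
\delta_1=\varrho(x,0),\qquad\delta_2=\varrho(y,\{0,x\}),\qquad\delta_3=\varrho(z,\{0,x,y\}).
$$
Since $\delta_1\ge\bar r$, we have $\delta_1^{-\alpha}\le\bar r^{-\alpha}\chi(\delta_1,\bar r)$. Lemma 1 gives $V^2\bar r^{-2\alpha}\le C\alpha g(r)$. By Step 3 and Lemma 3, the $(x,y,z)$ term of $H$, which has rank at most one, has nuclear norm at most
$$
C\alpha\,g(r)\,\bar r^{-\alpha}\,\theta(T)\prod_{i=1}^3\chi(\delta_i,\bar r). \tag{12}
$$

Each of the six $\varrho$-distances in $T$ is within a factor of four of some $\delta_i$. To see this, add the points in the order $0,x,y,z$. If a new point $n$ has nearest predecessor $n'$, then for any predecessor $o$, the distance $\varrho(n,o)$ is within a factor of two of $\max\{\varrho(n,n'),\varrho(n',o)\}$. Applying this to $y$ and then to $z$ gives the assertion. The product in (12) is therefore at most $2\chi(\delta,\bar r)$ for each of the six distances $\delta$.

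Relabel $x,y,z$ so that $|x|=r$. Taking the geometric mean of two of these bounds shows that the product is at most
$$
2\,\chi\big(\varrho(y,\{0,x\}),\bar r\big)^{1/2}\,\chi\big(\varrho(z,\{0,x,y\}),\bar r\big)^{1/2}.
$$

*Step 5: sum.* Each set $T$ contributes six terms to $H$. Write $r_x=\varrho(0,x)$, and drop the restriction that $x$ is nearest to $0$. Then
$$
\|H\|_1\le C\alpha\sum_x\frac{g(|x|)}{r_x^{\alpha}}\sum_{y\ne x}\chi\big(\varrho(y,\{0,x\}),r_x\big)^{1/2}\sum_{z\ne x,y}\chi\big(\varrho(z,\{0,x,y\}),r_x\big)^{1/2}\,\theta(\{0,x,y,z\}).
$$
Apply (7) to the sum over $z$ and then to the sum over $y$. By (10), the result is at most $C\alpha\zeta\log m$. ∎

## Appendix D. Proof of Theorem 1 and Corollary 1

Suppose $\mathcal A$ contains a closed $k$-dimensional ball $\mathcal B$ centered at $a$, where $k$ exceeds the right side of (1). Let $S\subset\mathcal A$ satisfy $1\le|S|\le m-1$.

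By Theorem 3, the $k$-dimensional Laplacian of $G_S$ is strictly positive on $\mathcal B\setminus S$. At points of $S$, the continuous nonnegative function $G_S$ vanishes, so it satisfies the local sub-mean inequality there too. Thus $G_S$ is subharmonic inside $\mathcal B$ and is not harmonic. Comparing it with the harmonic extension of its boundary values, the strong maximum principle gives
$$
G_S(a)<\text{the average of }G_S\text{ over the relative boundary of }\mathcal B. \tag{13}
$$
The convex function $Y$ satisfies the corresponding weak inequality.

For Statement 2, take $S$ to be the other actions of the portfolio. By (13), replacing $a$ with some point of that boundary strictly improves the objective. For Statement 3, average (13) over $S=\{A_2,\dots,A_m\}$.

For Statement 1, let $\pi$ be optimal and put $\Psi=Y+\sigma m\,\phi_m(\cdot\,;\pi)$. Differentiating $L$ toward a point mass gives
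$$
\Psi(x)\le\int\Psi\,d\pi\qquad\text{for all }x\in\mathcal A. \tag{14}
$$
Equality holds $\pi$-almost everywhere, and hence on the support of $\pi$ by continuity. Statement 3 now applies with $\sigma'=\sigma m$.

For Corollary 1, suppose $a$ has $n$ fractional coordinates. The perturbations of these coordinates that preserve all $q$ linear forms make up a subspace of dimension at least $n-q$. Hence $\dim(a)\ge n-q$. The simplex has $q=1$ and diameter at most $\sqrt2$. ∎

## Appendix E. Proof of Theorem 2 and Corollary 2

Center the ball at the origin. Suppose that an optimal policy $\pi$ is supported on its boundary sphere. Write $W_m=\mathbb E\,w(A_{1:m})$ and $S=\{A_2,\dots,A_m\}$. By (14), $\phi_m(\cdot\,;\pi)\le W_m$, with equality on the support. We derive a contradiction in each case.

*Statement 1.* By reflection, assume that $\pi$ has an atom at $R$. Consider $G_S(R-t)-G_S(R)$ as $t\downarrow0$.

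- If $S=\{R\}$, which has positive probability, it equals $\sqrt{\gamma(t^2)/(2\pi)}\ge ct^\alpha$.
- If $S=\{-R,R\}$, it is nonnegative.
- If $S=\{-R\}$, it is $O(t)$.

Thus $\phi_m(R-t;\pi)>\phi_m(R;\pi)=W_m$ for small $t$.

*Statement 2.* Let $W=\mathbb E\sup_{x\in\mathcal A}(Z(x)-Z(0))>0$. For $0<u\le1$, the ball is covered by $(3u^{-1/\alpha})^d$ sets of radius $CR^\alpha u$ in the $L^2$ metric of $Z$. Dudley's entropy bound gives $W\le CR^\alpha\sqrt{d/\alpha}$.

By exchangeability, $m(W_m-W_{m-1})$ is the expected gap between the two largest of $Z(A_1),\dots,Z(A_m)$. This is at most $2W$. Therefore
$$
\mathbb E\,G_S(0)=\phi_m(0;\pi)-W_{m-1}\le2W/m. \tag{15}
$$

Now fix a finite set $S$ on the sphere, and take the barrier $b$ of Lemma 2 with $F=\{0\}$ and $r=R$. By the Riesz representation theorem, there is a Gaussian variable $V$ in the span of the increments of $Z$ such that
$$
\operatorname{Var}V\le CR^{-2\alpha},\qquad \operatorname{Cov}(V,Z(x)-Z(0))=b(x)\ge3/5\quad(x\in S).
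$$
Tilting the law by a factor proportional to $e^{-5WV}$ shifts each of these increments down by at least $3W$. By Markov's inequality, the event
$$
\mathcal E=\Big\{\max_{x\in S}(Z(x)-Z(0))\le-W\Big\}
$$
has tilted probability at least $1/2$. Cauchy–Schwarz then gives $\frac14\le\mathbb P(\mathcal E)\,e^{25W^2\operatorname{Var}V}$. Hence
$$
G_S(0)\ge W\,\mathbb P(\mathcal E)\ge\tfrac W4e^{-Cd/\alpha}.
$$
Together with (15), this forces $m\le8e^{Cd/\alpha}$. That is impossible when the constant in Statement 2 is large enough.

*Statement 3.* Here $h$ is finite. Rescaling does not change the optimal policies, so take $Z$ to be the unit-variance Matérn process. Its correlation function $\kappa$ is positive and decreasing, with $\log\kappa(z)\sim-z$ as $z\to\infty$.

Let $e_m$ be the expected maximum of $m$ independent standard normals. For an independent standard normal $N$, put
$$
W'=\mathbb E\max\{N,Z(A_2),\dots,Z(A_m)\}.
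$$
Given $Z$, let $P$ be the distribution function of $Z(A_1)$, and let $P_0$ be that of $N$. Convexity gives $P_0^m-P^m\ge mP^{m-1}(P_0-P)$. Integrating over the real line and averaging over $Z$ yields
$$
W'-W_m\ge(e_m-W_m)/m. \tag{16}
$$

Let $e_m(\rho)$ be the expected maximum of $m$ standard normals when the first two have correlation $\rho\in[0,1)$ and all other correlations vanish. The heat equation gives
$$
-e_m'(\rho)=\frac1{\sqrt{4\pi(1-\rho)}}\;\mathbb P\Big(\sqrt{\tfrac{1+\rho}2}\,N>\max_{3\le i\le m}N_i\Big)\ge cm^{-3},
$$
where the $N_i$ are further independent standard normals. For the last bound, require $N>2\sqrt{\log m}$ and $\max_iN_i\le\sqrt{2\log m}$.

By Slepian's inequality, every portfolio has width at most $e_m$. If $|a_1-a_2|\le R/4$, its width is at most $e_m(\kappa(R/4h))$. The sphere can be partitioned into at most $17^d$ sets of diameter at most $R/4$, so $\mathbb P(|A_1-A_2|\le R/4)\ge17^{-d}$. With (16),
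$$
W'-W_m\ge c\,m^{-4}\,17^{-d}\,\kappa(R/4h).
$$

Chatterjee (2005) proves that if two centered Gaussian vectors in $\mathbb R^m$ have increment variances differing by at most $\epsilon$, then their expected maxima differ by at most $\sqrt{\epsilon\log m}$. Replacing $N$ by $Z(0)$ changes these variances by at most $2\kappa(R/h)$. Hence
$$
\phi_m(0;\pi)-W_m\ge c\,m^{-4}\,17^{-d}\,\kappa(R/4h)-\sqrt{2\kappa(R/h)\log m}.
$$
For large $z$ we have $\kappa(z/4)/\sqrt{\kappa(z)}\ge e^{z/5}$. The right side is therefore positive once $R/h\ge C_\alpha(d+\log m)$, which is the required contradiction. ∎

*Proof of Corollary 2.* Theorem 1 gives the upper bounds. For the lower bounds, take $h=1$. Statements 1 and 2 of Theorem 2, applied with $R=\min(1,\Delta/2)$, give $k^*\ge c(1+\alpha\log m)$ for every $\Delta>0$. This proves the first claim. It also proves the second when $\Delta<4C_\alpha(1+\log m)$. For larger $\Delta$, Statement 3 applies with $R=\Delta/2$ and $d=\lfloor\Delta/(4C_\alpha)\rfloor$, and gives $k^*\ge d$. ∎
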